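# The Minimal Pseudo-Truth Set of Misspecified Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Thompson Sampling with a finite, misspecified parameter space. Dai (2025) showed that the expected posterior concentrates exponentially fast on the parameters that are not uniformly dominated in Kullback–Leibler divergence, and left open whether this set is tight. We determine every set on which exponential concentration holds. For any number of parameters and actions, and a generic table of divergences, these are exactly the supersets of one set $\Theta^\star$. The expected posterior of a parameter outside $\Theta^\star$ decays exponentially, while that of a parameter inside is $e^{-o(t)}$. The set $\Theta^\star$ is defined from the table by a deterministic recursion, so it depends on neither the prior nor any other feature of the noise. It can have two elements when dominance eliminates nothing. It can also omit equilibrium parameters and contain parameters that belong to no equilibrium.

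## 1 Introduction

A decision maker who sets prices or allocates treatments by Thompson Sampling (TS) generates the data from which she learns. If her finite model is correct and identified, the expected posterior concentrates on the truth exponentially fast (Kim 2017). If the model is wrong and the data are exogenous, inference settles on the best fits in Kullback–Leibler (KL) divergence (Berk 1966; White 1982). With a wrong model and endogenous data, the best fit depends on the actions, which in turn depend on the posterior.

For this case, Dai (2025, Theorem 1) gives the bound
$$\mathbb E\,[1-\pi_t(\Theta^\dagger)]\le Ce^{-bt}\qquad\text{for some }C,b>0,\tag{1}$$
provided each parameter outside the *pseudo-truth set* $\Theta^\dagger$ is beaten at every action by a single parameter inside it. Often no parameter is beaten in this way, and the bound then says nothing.

We give a necessary and sufficient condition for (1). The main difficulty concerns ties between parameters. The mean dynamics can rest at any balanced tie, but TS leaves some of these ties with overwhelming probability. We identify, from the KL divergences alone, the ties that TS can maintain with probability $e^{-o(t)}$, and call them *sticky*. Generically, (1) holds if and only if $\Theta^\dagger$ contains every parameter that becomes a best fit along a mean path using only sticky ties. We do not assume that beliefs or action frequencies converge, or that the belief process is irreducible.

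**Literature Review.** The closest work is Dai, Chen and Qian (2026). They classify the long-run behavior of TS with two models, and give sufficient conditions for ergodicity and transience with more. Zhou et al. (2022) introduce the drift matrix used below. They show that the surviving parameters satisfy an equilibrium condition, on sample paths assumed to have a limiting empirical law. Our question is different: it concerns the exact scope of the bound (1), which is sensitive to rare sample paths.

In economic theory, Esponda, Pouzo and Yamamoto (2021) describe action frequencies by a differential inclusion. Frick, Iijima and Ishii (2023) and Esponda and Pouzo (2025) restrict almost sure limits by iterated elimination. Fudenberg, Lanzani and Strack (2023) bound the posterior in terms of the realized data. Our mean paths are those of continuous-time fictitious play, whose connection with exponential weights is due to Hofbauer, Sorin and Viossat (2009). Theorem 1(c) is an exponential version of this known differential-inclusion approximation. Our contribution is the exact characterization in parts (a) and (b).

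The proof borrows from the theory of random walks with discontinuous drift. Induction over restricted chains goes back to Malyshev and Menshikov (see Fayolle, Malyshev and Menshikov 1995). Large-deviation upper bounds and subadditive local costs appear in Dupuis, Ellis and Weiss (1991), Dupuis and Ellis (1995) and Ignatiouk-Robert (2005). The matching lower bounds there require communication conditions that TS need not satisfy, and the local rates are defined through the full transition law. One step also uses a doubling argument familiar from analysis (Poláčik, Quittner and Souplet 2007).

Section 2 sets up the model and Section 3 gives two examples. Section 4 states the theorem, and Section 5 computes the minimal set in special cases. The full proof is in the Appendix.

## 2 Model Setup

The parameter space $\Theta$ has $m<\infty$ elements, and the prior $\pi_0$ has full support. Parameter $i$ specifies a reward density $f_i(\cdot\mid a,x)$. It recommends an action $\phi(i,x)$, a fixed measurable maximizer of its expected reward. The true reward law $g(\cdot\mid a,x)$ need not belong to the model.

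**Thompson Sampling.** At each time $t=0,1,\dots$:

1. A covariate $X_t$ is drawn from a fixed law, independently of the past.
2. The decision maker independently draws $\theta_t\sim\pi_t$ and plays $A_t=\phi(\theta_t,X_t)$.
3. She observes $R_t\sim g(\cdot\mid A_t,X_t)$ and sets $\pi_{t+1}(i)\propto\pi_t(i)f_i(R_t\mid A_t,X_t)$.

**Likelihood Ratios.** Fix a reference parameter $i_0$ and define $\xi_t\in\mathbb R^\Theta$ by
$$\xi_t(i)=\log\frac{f_i(R_t\mid A_t,X_t)}{f_{i_0}(R_t\mid A_t,X_t)}.$$
Given the past and $\theta_t=j$, this vector has a fixed law $\nu_j$. We write $\|\cdot\|$ for the Euclidean norm.

**Assumption 1 (Light tails).** *For some $\lambda>0$ and every $j$, $\int e^{\lambda\|\xi\|}\,d\nu_j<\infty$.*

This covers bounded log-likelihood ratios and the Gaussian examples of Dai (2025).

**KL Divergence.** The *drift matrix* is $G_{ij}=\int\xi(i)\,d\nu_j$. When the divergences are finite, $-G_{ij}$ equals
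$$\mathbb E\,\mathrm{KL}\big(g(\cdot\mid\phi(j,X),X)\,\big\|\,f_i(\cdot\mid\phi(j,X),X)\big)$$
up to a constant in each column. Such constants play no role below. Thus $G_{ij}$ measures how well $i$ fits the data generated by following $j$.

**Log-Odds.** For nonempty $S\subseteq\Theta$, let $E_S$ be $\mathbb R^S$ modulo constant vectors, with norm $|y|=\max_i y_i-\min_i y_i$. Put
$$\operatorname{gap}_i(y)=\max_j y_j-y_i,\qquad B(y)=\{i\in S:\operatorname{gap}_i(y)=0\}.$$
We call $B(y)$ the set of *leaders*. If $Y_t\in E_\Theta$ is the class of $\log\pi_t$, then
$$m^{-1}e^{-\operatorname{gap}_i(Y_t)}\le\pi_t(i)\le e^{-\operatorname{gap}_i(Y_t)}.\tag{2}$$

The $S\times S$ block of $G$ defines a linear map $G_S:\mathbb R^S\to E_S$. An *equalizer* of $S$ is a probability vector $p\in\Delta(S)$ with $G_Sp=0$. It is a way of mixing the recommendations of $S$ under which all members of $S$ fit equally well.

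## 3 Examples

**Example 1 (An omitted intercept).** The actions are $\pm1$ and the noise $\varepsilon$ is standard normal. The model is $R=\theta a+\varepsilon$, while the truth is $R=c+da+\varepsilon$ with $|d|<|c|$. Let $\Theta$ be a finite subset of $(d-|c|,d+|c|)\setminus\{0\}$ containing both signs.

When the average action is $\bar a$, the divergence of $\theta$ is $\frac12(\theta-d-c\bar a)^2$ plus a constant. Every parameter is therefore the unique best fit for some $\bar a$. Dominance eliminates nothing, even with mixtures and iteration. We will see that (1) nevertheless holds for a set of two parameters, however large $\Theta$ is.

**Example 2 (A cycle).** There are three actions, parameter $j$ recommends action $j$, and
$$G=\begin{pmatrix}0&-\rho&1\\1&0&-\rho\\-\rho&1&0\end{pmatrix},\qquad\rho>0.$$
Any such table arises from a unit-variance Gaussian model. Take the true means to be zero and the model means to be $\pm\sqrt{2(K-G_{ia})}$, with $K$ large and the plus sign only at the recommended action.

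Under the mean dynamics the lead passes from 1 to 2 to 3 and back, and each spell lasts $\rho$ times as long as the previous one (compare Gaunersdorfer and Hofbauer 1995). The uniform mixture balances the three-way tie for every $\rho$. However, paths spiral into the tie if $\rho<1$, circle it if $\rho=1$, and spiral out if $\rho>1$.

## 4 Main Results

We exclude accidental ties.

**Assumption 2 (Genericity).** *Every equalizer of every nonempty $S\subseteq\Theta$ has full support on $S$.*

Fix which parameters share a recommendation, and hence a column of $G$. If Assumption 2 fails, then $(G_{ij}-G_{i'j})_{i,j\in T}$ is singular for some set $T$ with distinct recommendations and some $i'\notin T$. The assumption therefore holds for all tables outside a closed null set.

An *$S$-path* is a Lipschitz map $y:[0,L]\to E_S$, with $L>0$, such that
$$\dot y(u)\in G_S\,\Delta\big(B(y(u))\big)\quad\text{for almost every }u.$$
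It describes the mean motion of the log-odds when only leaders are sampled.

**Definition 1 (Sticky sets).** Suppose stickiness has been defined for the nonempty proper subsets of $S$. An $S$-path is *free* if $y(u)\ne0$ for $0<u<L$ and $B(y(u))$ is sticky for almost every $u$. The set $S$ is *repelling* if both of the following hold:

- **(R1)** Some free $S$-path starts at $0$.
- **(R2)** There is $C_*\in(0,\infty)$ such that every free $S$-path satisfies $L\le C_*\big(|y(0)|+|y(L)|\big)$.

The set $S$ is *sticky* if it has an equalizer and is not repelling.

The recursion is well founded because $y\neq0$ implies $B(y)\ne S$. Condition (R1) says that the tie can be left. Condition (R2) says that no free path lingers near it or makes a round trip from it. A singleton has no free paths, so it is sticky.

**Definition 2 (Minimal pseudo-truth set).** An $S$-path is *admissible* if $B(y(u))$ is sticky for almost every $u$. Set
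$$\Theta^\star=\bigcup\big\{B(y(1)):\ y\text{ is an admissible }\Theta\text{-path on }[0,1],\ y(0)=0\big\}.$$
Let $\overline\Theta\supseteq\Theta^\star$ be the same union over all $\Theta$-paths from $0$.

Both sets depend only on $G$.

**Theorem 1.** *Under Assumptions 1 and 2, Thompson Sampling satisfies (a) and (b).*

*(a) There are $C,b>0$, with $b$ independent of the prior, such that for all $t$,*
$$\mathbb E\,[1-\pi_t(\Theta^\star)]\le Ce^{-bt}.$$

*(b) For each $\gamma\in\Theta^\star$ there is $c>0$ with $\mathbb P(\pi_t(\gamma)\ge c)=e^{-o(t)}$. In particular,*
$$\lim_{t\to\infty}\tfrac1t\log\mathbb E\,\pi_t(\gamma)=0.$$

*Consequently, a set $\Theta^\dagger$ satisfies (1) if and only if $\Theta^\dagger\supseteq\Theta^\star$.*

*(c) Under Assumption 1 alone, (a) holds with $\overline\Theta$ in place of $\Theta^\star$.*

*Sketch of Proof.* We run TS on each subset $S$ and prove two statements together, by induction on $S$.

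The first is that the endpoint of any admissible path can be reached with probability $e^{-o(t)}$. Far from the origin only a proper subset of $S$ competes, so the induction hypothesis applies. Near the origin, a sticky set can wait cheaply, either because no free path leaves or because long free paths return.

The second is that a non-sticky tie lasts for time $t$ only with exponentially small probability. By (R1) and the first statement, each visit to a bounded region has a fixed chance of leading to permanent escape. By (R2), a path that lingers outside this region is covered by time windows that are each exponentially unlikely in their length. The Appendix gives the complete argument. ∎

Part (c) already contains Dai's conclusion. Under the dominance assumption, each $\gamma\notin\Theta^\dagger$ has an $i$ with $G_{ij}>G_{\gamma j}$ for all $j$. Such a $\gamma$ cannot lead at $y(1)\in G_\Theta\Delta(\Theta)$, so
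$$\Theta^\star\subseteq\overline\Theta\subseteq\Theta^\dagger.$$

The theorem also settles when regret decays exponentially, as it does under correct specification. Let $r_g$ be the true mean reward, and suppose that
$$\Delta_j=\mathbb E\big[\sup_a r_g(a,X)-r_g(\phi(j,X),X)\big]$$
is well defined and finite for every $j$.

**Corollary 1.** *Under Assumptions 1 and 2, the expected regret in period $t$ decays exponentially if and only if $\Delta_j=0$ for every $j\in\Theta^\star$. In that case the average regret over $t$ periods is $O(1/t)$.*

*Proof.* The expected regret in period $t$ is $\sum_j\Delta_j\,\mathbb E\,\pi_t(j)$, and every $\Delta_j$ is nonnegative. Apply Theorem 1. ∎

## 5 Structure of the Minimal Pseudo-Truth Set

Under Assumption 2, a set $S$ has at most one equalizer, denoted $p_S$ (see Section A.1). Call $S$ an *equilibrium support* if $B(G_\Theta p_S)=S$. This is the survival condition of Zhou et al. (2022). Every sticky equilibrium support lies in $\Theta^\star$, because the ray $y(u)=uG_\Theta p_S$ is admissible.

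### 5.1 Two Actions

For a pair $\{i,j\}$, put $d_i=G_{ii}-G_{ji}$ and $d_j=G_{jj}-G_{ij}$. Both are nonzero under Assumption 2, and the pair has an equalizer exactly when they have the same sign. If both are positive, free paths move away from $0$ at constant speed, so the pair is repelling. If both are negative, (R1) fails. The sticky pairs are therefore those that Dai, Chen and Qian (2026) call self-defeating.

**Proposition 1.** *Suppose Assumption 2 holds and only two distinct actions are recommended. Then $\Theta^\star$ is the union of the equilibrium supports that are singletons or self-defeating pairs.*

*Proof.* A set with an equalizer cannot contain two parameters with the same column, since all the weight of one could be moved to the other. So the sticky sets are the singletons and the self-defeating pairs.

Let $y$ be admissible with $y(0)=0$, and let $\sigma(u)$ be the share of $[0,u]$ spent on the first action. The leader set depends only on $\sigma(u)$, and it is a singleton except at finitely many values of $\sigma$. Between consecutive such values, $d\sigma/d\log u$ is either $1-\sigma$ throughout or $-\sigma$ throughout. No interval can be crossed in both directions, so $\sigma$ is monotone.

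Suppose $\sigma$ is not constant, say nondecreasing, with limit $\sigma_-$ as $u\downarrow0$. Its speed in logarithmic time is bounded away from zero just above $\sigma_-$. Hence $\sigma=\sigma_-$ on a maximal interval $(0,u_0]$, and the leader set $S$ there is sticky. Just after $u_0$, a single member of $S$ leads. If $S$ is a pair, this gives a free $S$-path from $0$, which is impossible. If $S$ is a singleton, then $\sigma$ stays constant past $u_0$, again a contradiction.

Thus $\sigma$ is constant, and $y(u)=uG_\Theta p_S$ for a sticky equilibrium support $S$. ∎

In Example 1, no two parameters tie at a pure action and no three tie at a mixture, so Assumption 2 holds. Let $\theta_-<0<\theta_+$ be the parameters adjacent to zero. Proposition 1 gives
$$\Theta^\star=\{\min\Theta,\max\Theta\}\quad\text{if }c>0,\qquad\Theta^\star=\{\theta_-,\theta_+\}\quad\text{if }c<0.$$
When $c>0$, the pair $\{\theta_-,\theta_+\}$ supports a mixed Berk–Nash equilibrium (Esponda and Pouzo 2016). A mean path can rest there and then leave in either direction, so $\overline\Theta=\Theta$. The differential inclusion alone thus eliminates nothing, whereas Theorem 1 eliminates all but two parameters.

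### 5.2 Parameters outside Every Equilibrium

With three actions, equilibria no longer suffice. Take Example 2 with $\rho=2$. Replace parameter 1 by two parameters $1'$ and $1''$ that both recommend action 1. Their rows, indexed by actions, are
$$(0,-2,1)-\epsilon(6,-1,-1)\qquad\text{and}\qquad(0,-2,1)-\epsilon(-1,2,1).$$

These rows tie on the segment joining the action mixtures $(3,7,0)/10$ and $(2,0,7)/9$. The three original rows take distinct values at both endpoints and at each pure action. They all tie only at the uniform mixture, which is not on the segment. Hence Assumption 2 holds for small $\epsilon>0$.

Let the cumulative action counts move linearly through
$$(1,2,4)\to(8,2,4)\to(8,16,4)\to(8,16,32),$$
and repeat this at all scales $8^k$, $k\in\mathbb Z$. For small $\epsilon$ the leaders are successively $1',1'',2,3$. This defines an admissible path from the origin, so $1'\in\Theta^\star$.

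As $\epsilon\to0$, all equilibrium action mixtures approach the uniform one, which is the only equilibrium of Example 2. Near it, $1''$ fits strictly better than $1'$. So for small $\epsilon$, the parameter $1'$ belongs to no equilibrium support.

### 5.3 The Role of Genericity

Without Assumption 2, no characterization in terms of $G$ alone is possible. Let parameters 1 and 2 have identical densities and be indifferent between two actions, recommending actions 1 and 2 respectively. Let parameter 3 recommend action 2, with relative drift $+1$ under action 1 and $-2$ under action 2. Put $\sigma=\pi_0(1)/(\pi_0(1)+\pi_0(2))$.

The log-odds of 3 against 1 have conditional drift $3\sigma(1-\pi_t(3))-2$. If $\sigma<2/3$, this is uniformly negative, and a Chernoff bound shows that $\mathbb E\,\pi_t(3)$ decays exponentially. If $\sigma>2/3$, exponential decay would give $\pi_t(3)\to0$ almost surely. The drift would then have a positive limit, which is a contradiction. Here the minimal set depends on the prior.

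## 6 Conclusion and Future Work

For generic finite models, the sets on which misspecified TS concentrates exponentially fast are exactly the supersets of $\Theta^\star$. This set is determined by the KL table, and it also decides whether regret decays exponentially.

Three questions remain. Our exponent $b$ comes from compactness and is not explicit. We give no general algorithm for deciding stickiness. Finally, part (b) does not say which members of $\Theta^\star$ keep a nonvanishing expected posterior.

## References

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37.

Dai, X. (2025). Dynamic decision-making under model misspecification. arXiv:2505.14913.

Dai, X., D. Chen and Y. Qian (2026). Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086.

Dupuis, P. and R. S. Ellis (1995). The large deviation principle for a general class of queueing systems I. *Transactions of the AMS* 347.

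Dupuis, P., R. S. Ellis and A. Weiss (1991). Large deviations for Markov processes with discontinuous statistics I: General upper bounds. *Annals of Probability* 19.

Esponda, I. and D. Pouzo (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84.

Esponda, I. and D. Pouzo (2025). Berk–Nash rationalizability. Preprint.

Esponda, I., D. Pouzo and Y. Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory* 195.

Fayolle, G., V. A. Malyshev and M. V. Menshikov (1995). *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press.

Frick, M., R. Iijima and Y. Ishii (2023). Belief convergence under misspecified learning: A martingale approach. *Review of Economic Studies* 90.

Fudenberg, D., G. Lanzani and P. Strack (2023). Pathwise concentration bounds for Bayesian beliefs. *Theoretical Economics* 18.

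Gaunersdorfer, A. and J. Hofbauer (1995). Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior* 11.

Hofbauer, J., S. Sorin and Y. Viossat (2009). Time average replicator and best-reply dynamics. *Mathematics of Operations Research* 34.

Ignatiouk-Robert, I. (2005). Large deviations for processes with discontinuous statistics. *Annals of Probability* 33.

Kim, M. J. (2017). Thompson sampling for stochastic control: The finite parameter case. *IEEE Transactions on Automatic Control* 62.

Poláčik, P., P. Quittner and P. Souplet (2007). Singularity and decay estimates in superlinear problems via Liouville-type theorems I. *Duke Mathematical Journal* 139.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50.

Zhou, Z., B. Hajek, N. Choi and A. Walid (2022). Regenerative particle Thompson sampling. arXiv:2203.08082.

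## Appendix: Proof of Theorem 1

The letter $C$ denotes constants that may change from line to line. We write $G$ for $G_S$ when the space is clear. For $T\subseteq S$, the restriction of $y\in E_S$ to $E_T$ is $y_T$.

### A.1 Preliminaries

Let $\ell=\max\{1,\max_j|G_\Theta e_j|\}$. Every $S$-path is $\ell$-Lipschitz. The classes of free and admissible paths are preserved by restriction to subintervals and by the scaling $y\mapsto r\,y(\cdot/r)$.

**Consequences of Assumption 2.** If $p_S$ is an equalizer of $S$, then $\ker G_S=\mathbb Rp_S$. Otherwise the kernel would contain a nonzero vector with coordinate sum zero, and moving $p_S$ along it would produce an equalizer on the boundary of $\Delta(S)$. Hence $p_S$ is unique, $G_S$ is onto, and
$$\Big\|v-\Big(\sum_jv_j\Big)p_S\Big\|_\infty\le C|Gv|\qquad(v\in\mathbb R^S).\tag{3}$$
Since $p_S$ has full support, every $z\in E_S$ equals $Gv$ for some $v\ge0$ with $\|v\|_1\le C|z|$.

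Along an $S$-path, $y_T$ vanishes on $\{u:B(y(u))=T\}$, so $\dot y_T=0$ almost everywhere on that set. Therefore $B(y(u))$ has an equalizer for almost every $u$, and
$$y(u)=y(0)+Gn(u),\qquad n(u):=\int_0^up_{B(y(v))}\,dv,\qquad\|n(u)\|_1=u.$$

**Restricted chains.** The *$S$-chain* is the Markov chain $Y_t$ on $E_S$ that draws $\theta_t=j\in S$ with probability $\pi_t(j)\propto e^{Y_t(j)}$, draws $\xi_t\sim\nu_j$, and adds the restriction of $\xi_t$. Its law from $z$ is $\mathbb P^S_z$. The $\Theta$-chain is TS.

Let $T\subseteq S$. On the event that the first $t$ draws lie in $T$, the law of $(\theta_s,\xi_s)_{s<t}$ under $\mathbb P_z^S$ has density
$$\prod_{s<t}\pi_s(T)\le1\tag{4}$$
with respect to its law under $\mathbb P^T_{z_T}$.

Let $\zeta_t=\xi_t-G_{\cdot\,\theta_t}\in\mathbb R^\Theta$ be the centered noise. By Assumption 1, each coordinate has conditional moment generating function at most $e^{C\lambda^2}$ for small $|\lambda|$. The maximal inequality then gives, for all $\delta,L>0$, constants $C,b>0$ with
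$$\sup_z\mathbb P_z^S\Big(\max_{t\le Lh}\Big\|\sum_{s<t}\zeta_s\Big\|>\delta h\Big)\le Ce^{-bh}\qquad(h\ge1).\tag{5}$$

### A.2 Paths That Are Not Exponentially Unlikely

For integers $h,L\ge1$, let $Y^h(u)=Y_{hu}/h$ on $[0,L]$, interpolated linearly. Give the continuous paths the uniform norm. A set $F$ of paths is *negligible* for the $S$-chain if
$$\sup_z\mathbb P_z^S(Y^h\in F)\le Ce^{-bh}\quad\text{for some }C,b>0\text{ and all }h.$$
A path is *plausible* if none of its neighborhoods is negligible. The plausible paths form a closed set.

**Lemma 1.** *Under Assumption 1, the following hold for the $S$-chain.*

*(i) Every plausible path is an $S$-path.*

*(ii) Let $F_\eta$, $0<\eta\le1$, be closed sets of paths with bounded initial points, nonincreasing as $\eta\downarrow0$. If $\bigcap_\eta F_\eta$ contains no plausible path, then some $F_\eta$ is negligible. A constant family is allowed.*

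*(iii) If $T\subseteq S$ and the zero path on $[0,1]$ is not plausible for the $T$-chain, then every plausible path of the $S$-chain has $B(y(u))\ne T$ almost everywhere.*

*Proof.* (i) Let $y$ be plausible, fix $u$, and put $T=B(y(u))$. On a relatively open interval $I\ni u$, all parameters outside $T$ have gap at least some $2\kappa>0$. By (2),
$$\mathbb P_z^S\big(\sup|Y^h-y|\le\kappa,\ \theta_t\notin T\text{ for some }t\in hI\big)\le(Lh+1)me^{-\kappa h}.\tag{6}$$
Take $v<v'$ in $I$. Suppose $Y^h$ is within $\kappa$ of $y$ and the events in (5) and (6) fail. Then $Y^h(v')-Y^h(v)$ is within $O(\delta+1/h)$ of the compact set $(v'-v)G\Delta(T)$. As $\delta$ is arbitrary, plausibility forces $y(v')-y(v)$ to lie in this set. So $y$ is $\ell$-Lipschitz, and $\dot y(u)\in G\Delta(T)$ whenever the derivative exists.

(ii) By (i) and the Arzelà–Ascoli theorem, the plausible paths in $F_1$ form a compact set. Hence some $F_\eta$ contains none of them. Let $\mathcal K$ be the compact set of $\ell$-Lipschitz paths starting in a closed ball that contains the initial points of $F_\eta$. Each member of $\mathcal K$ has an open neighborhood that is negligible or disjoint from $F_\eta$. Finitely many of these cover $\mathcal K$, and hence cover a uniform neighborhood of $\mathcal K$. By (5), the probability that $Y^h$ is in $F_\eta$ but outside that neighborhood is exponentially small.

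(iii) Choose $\epsilon>0$ so that $\{\sup_{[0,1]}|\cdot|\le\epsilon\}$ is negligible for the $T$-chain. Suppose $y$ is plausible and $B(y)=T$ on a set of positive measure. Then some $u<L$ has $B(y(u))=T$ and $\dot y_T(u)=0$. With $I$ and $\kappa$ as in (i), choose $v>0$ such that $[u,u+v]\subset I$ and $|y_T|\le\epsilon v/4$ there. Put $h'=\lfloor hv\rfloor-1$.

If $h$ is large and $Y^h$ is within $\min\{\kappa,\epsilon v/4\}$ of $y$, then
$$|(Y_t)_T|\le\epsilon h'\qquad\text{for }\lceil hu\rceil\le t\le\lceil hu\rceil+h'.$$
By (4) and the Markov property, the probability that this happens with all $h'$ draws in $T$ is exponentially small. The case of a draw outside $T$ is covered by (6). So $y$ has a negligible neighborhood, a contradiction. ∎

### A.3 The Cost of Steering

Let $V_j\subseteq\mathbb R^\Theta$ be the linear span of the support of the centered noise $\zeta$ when $j$ is drawn.

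**Lemma 2.** *There are $W,\alpha>0$ such that for every $j$ and $w\in V_j$,*
$$\nu_j\big(\|w+\zeta\|\le\max\{W,\|w\|-\alpha\}\big)\ge\alpha.$$

*Proof.* The case $V_j=\{0\}$ is trivial. For a unit vector $e\in V_j$, the variable $\langle e,\zeta\rangle$ has mean zero and is not almost surely zero. The sets
$$\big\{e:\ \nu_j(\langle e,\zeta\rangle<-2/r,\ \|\zeta\|<r)>1/r\big\},\qquad r=1,2,\dots,$$
are open and increasing, and they cover the unit sphere of $V_j$. By compactness, one $r$ works for all $e$ and $j$.

If $\|w\|\ge r^3$, take $e=w/\|w\|$. On the displayed event,
$$\|w+\zeta\|^2\le\|w\|^2-4\|w\|/r+r^2\le(\|w\|-1/r)^2.$$
If $\|w\|<r^3$, then $\|w+\zeta\|\le r^3+r$ with probability at least $1/r$. Take $W=r^3+r$ and $\alpha=1/r$. ∎

We record the noise separately for each parameter. Given $w_0^j\in V_j$ for $j\in\Theta$, set
$$w_t^j=w_0^j+\sum_{s<t}\mathbf 1\{\theta_s=j\}\zeta_s,\qquad\|w_t\|_*=\max_j\|w_t^j\|.$$
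Let $N_t$ be the vector that counts the first $t$ draws. Start the $S$-chain at $z+\sum_jw_0^j$. Then, in $E_S$,
$$Y_t=z+GN_t+\sum_jw_t^j,\qquad\Big|\sum_jw_t^j\Big|\le2m\|w_t\|_*.$$

For $k\in\mathbb Z_+^S$ and $t=\|k\|_1$, define the *cost*
$$c_S(z,k)=-\log\inf_{\|w_0\|_*\le W}\mathbb P^S\Big(N_t=k,\ \|w_t\|_*\le W,\ \max_{s\le t}\|w_s\|_*\le W+t\Big).$$
The Markov property gives
$$c_S(z,k+k')\le c_S(z,k)+c_S(z+Gk,k').\tag{7}$$
Prescribing the order of the draws, and requiring the event of Lemma 2 at each step, gives by (2)
$$c_S(z,k)\le C\|k\|_1\big(1+|z|+\|k\|_1\big).\tag{8}$$

### A.4 The Induction

**Lemma 3.** *Under Assumptions 1 and 2, every nonempty $S\subseteq\Theta$ has the following two properties.*

**Tracking.** *For all $\delta,D>0$ there is $C$ such that*
$$c_S(z,k)\le\delta L+C\tag{9}$$
*whenever $y$ is an admissible $S$-path on $[0,L]$, $|z-y(0)|\le D$, and $k\in\mathbb Z_+^S$ satisfies $\|k-n(L)\|_\infty<1$.*

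**Escape.** *If $S$ is not sticky, the zero path on $[0,1]$ is not plausible for the $S$-chain.*

*Proof.* Assume both properties for all nonempty proper subsets of $S$. This assumption is vacuous for singletons, which the argument also covers. Lemma 1 then gives:

> **(P)** A plausible path of the $S$-chain is free on every interval in whose interior it does not vanish.

Put $D_0=m\ell$. We split paths into pieces as follows. Given $(y,z,k)$ as in Tracking, choose $o\in[0,1)^S$ with $k=\lfloor n(L)+o\rfloor$. Set $k(u)=\lfloor n(u)+o\rfloor$ and $z(u)=z+Gk(u)$. On any subinterval $[u,v]$, the triple
$$\big(y|_{[u,v]},\ z(u),\ k(v)-k(u)\big)$$
satisfies the hypotheses of Tracking with $D+D_0$ in place of $D$. By (7), the total cost is at most the sum of the costs of the pieces.

**Step 1: Tracking far from the origin.** *For all $\delta,D>0$ there are $M,C$ such that (9) holds whenever $|y|\ge M$ throughout.*

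This is vacuous for singletons. Otherwise, let $C_1\ge0$ be a Tracking constant for $(\delta/2,D+D_0)$ that works for all proper subsets. Put
$$H=2(C_1+1)/\delta,\qquad\Gamma_0=D+D_0+\ell(H+m)+2m(W+H+m),$$
and let $\Gamma=\Gamma_0+\log(2m(H+m))$ and $M=m\Gamma$. Split $[0,L]$ into at most $L/H+1$ pieces of length at most $H$. Each piece involves at most $H+m$ draws.

Consider a piece starting at $u$. Since $|y(u)|\ge m\Gamma$, there is a nonempty proper $T\subset S$ whose coordinates in $y(u)$ all exceed the other coordinates by at least $\Gamma$. As $\Gamma>\ell H$, the leaders stay in $T$ during the piece. So $y_T$ is an admissible $T$-path with the same counts, and the rounded counts of the piece are supported on $T$.

On the event defining $c_T$ for this piece, $|Y_s-y(u)|\le\Gamma_0$ in $E_S$. Hence $\pi_s(S\setminus T)\le1/(2(H+m))$, and the density (4) is at least $1/2$. The piece therefore costs at most $\delta/2$ times its length, plus $C_1+\log2$. Summing gives $c_S(z,k)\le\delta L+C_1+1$.

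**Step 2: Waiting at a sticky tie.** *If $S$ is sticky, then for all $\delta,D>0$ there is $C$ such that*
$$c_S(z,k)\le\delta\|k\|_1+C\quad\text{whenever }|z|\le D\text{ and }|z+Gk|\le D.\tag{10}$$

By Section A.1 and rounding, for $z,z'$ in a bounded set there is a bounded $k\in\mathbb Z_+^S$ with $|z+Gk-z'|\le D_0$. Its cost is bounded, by (8). We call this *steering* from $z$ to $z'$.

We first construct *blocks*. We claim there is $t_1$ such that every $z$ with $|z|\le D_0$ has a $k$ with
$$1\le\|k\|_1\le t_1,\qquad|z+Gk|\le D_0,\qquad c_S(z,k)\le\delta\|k\|_1.\tag{11}$$

*Case A: (R2) fails.* We show that there are arbitrarily long free paths with $|y|\ge1$ throughout and both endpoint norms at most 2. Suppose instead that all such paths have duration at most $C_2$.

Take any free path with nonzero endpoints, and let $u_0$ minimize $|y|$. Put $r=|y(L)|$ and $\tau_0=L$. For $i\ge1$, let $\tau_i$ be the least $u\ge u_0$ such that $|y|\ge2^{-i}r$ on $[u,L]$. Then $\tau_i=u_0$ for large $i$. If $\tau_i<\tau_{i-1}$, then $|y|\ge2^{-i}r$ between these times, and both endpoint norms are at most $2^{1-i}r$. By scaling, $\tau_{i-1}-\tau_i\le C_22^{-i}r$.

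Summing gives $L-u_0\le C_2|y(L)|$. The same argument on $[0,u_0]$ gives $u_0\le C_2|y(0)|$. Trimming the ends extends the bound on $L$ to all free paths. This is (R2), a contradiction.

Take $M$ from Step 1 for $(\delta/2,D_0)$, and scale one of these long paths by $M$. Let $L$ be its new duration. Steer from $z$ to $y(0)$, use the counts $\lfloor n(L)\rfloor$, and steer back to $0$. This takes between $L-m$ and $L+C$ draws and costs at most $\delta L/2+C$, with $C$ independent of $L$ and $z$. A large $L$ gives (11).

*Case B: (R2) holds and (R1) fails.* By (P), a plausible path that reaches $0$ stays there. We claim that for some $\eta\in(0,1]$, the set
$$F=\{y:\ |y(0)|\le\eta,\ |y(1)|\ge\eta\}$$
contains no plausible path on $[0,1]$. Any such path never vanishes, so it is free, and (R2) gives $|y(1)|\ge1/C_*-\eta$. If one existed for every $\eta$, a subsequential limit would be a plausible path that leaves $0$. This proves the claim, and $F$ is negligible by Lemma 1(ii).

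Let $t=h^3$. For large $h$ we have $|Y_0|\le D_0+2mW\le\eta h$. The Markov property at multiples of $h$ gives
$$\mathbb P(|Y_t|\le h)\ge1-h^2Ce^{-bh}\to1,$$
uniformly in $|z|\le D_0$ and $\|w_0\|_*\le W$.

Fix $\beta\in(0,1)$. Generate the noise from independent i.i.d. sequences, one for each parameter, using the next term of sequence $j$ whenever $j$ is drawn. By Donsker's theorem, there is $q_\beta>0$ such that for large $t$, with probability at least $2q_\beta$, the first $t$ partial sums of every sequence have norm at most $\beta\sqrt t$. So for large $h$, with probability at least $q_\beta$,
$$|Y_t|\le h\qquad\text{and}\qquad\max_{s\le t}\|w_s\|_*\le W+\beta\sqrt t.$$

In the rest of this case, constants do not depend on $\beta$, and $h$ is large enough that $\max\{h,W,D_0\}\le\beta\sqrt t$. On the displayed event $|GN_t|\le C\beta\sqrt t$, so (3) gives $\|N_t-tp_S\|_\infty\le C\beta\sqrt t$. Since $p_S$ has full support, there is $C_3$ such that the deterministic vector
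$$k=\big\lfloor(t+C_3\beta\sqrt t)\,p_S\big\rfloor$$
satisfies $k_j-N_t(j)\ge\beta\sqrt t/\alpha$ for all $j\in S$ on this event.

Now require the remaining draws $k-N_t$ in a fixed order, each with the event of Lemma 2. This keeps $\|w\|_*\le W+\beta\sqrt t$ and ends with $\|w\|_*\le W$. There are at most $C_3\beta\sqrt t$ such draws, and $|Y|\le C\beta\sqrt t$ during them. By (2),
$$c_S(z,k)\le\log(1/q_\beta)+C\beta^2t.$$
Also $\|k\|_1\ge t$ and $|z+Gk|\le2D_0$, so steering back to $0$ adds a bounded cost. Choosing $\beta$ small and then $h$ large gives (11).

*From blocks to (10).* By (3), there is $C_4>0$ such that every $v\in\mathbb R^S$ with $|Gv|\le D+D_0$ and $\sum_jv_j\ge C_4$ is nonnegative. Bounded vectors $k$ are covered by (8). For larger $k$, steer from $z$ to $0$. Then chain blocks until the number of draws remaining lies in $[C_4,C_4+t_1)$. The remaining count vector $v$ satisfies $|Gv|\le D+D_0$, so it is nonnegative and bounded. Now (7), (8) and (11) give (10).

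**Step 3: Tracking.** Take $M$ from Step 1 for $(\delta,D+D_0)$. If $|y|>M$ throughout, we are done. Otherwise let $u_1\le u_2$ be the first and last times at which $|y|\le M$. Step 1 covers the two outer pieces. For the middle piece, $z(u_1)$ and $z(u_2)$ are bounded, and there are three cases.

- If $S$ is sticky, apply (10).
- If $S$ has no equalizer, then $\min_{p\in\Delta(S)}|Gp|>0$. So $u_2-u_1$ is bounded, and (8) applies.
- If $S$ has an equalizer and is repelling, admissibility gives $y\ne0$ almost everywhere. Two zeros of $y$ would then enclose a free path from $0$ to $0$, contrary to (R2). So the middle piece consists of at most two free paths. Hence $u_2-u_1\le2C_*M$, and (8) applies.

This proves Tracking. We record one consequence. Let $y$ be admissible on $[0,1]$ with $y(0)=0$. Round $hn(1)$ to a vector $k\in\mathbb Z_+^S$ with $\|k\|_1=h$ and $\|k-hn(1)\|_\infty<1$. Apply (9) to $h\,y(\cdot/h)$, with $w_0=0$ and arbitrary $\delta$. For every $M$, this gives
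$$\inf_{|z|\le M}\mathbb P^S_z\big(|Y_h-hy(1)|\le M+D_0+2mW\big)\ge e^{-o(h)}.\tag{12}$$

**Step 4: Escape.** If $S$ has no equalizer, the zero path is not an $S$-path, and Lemma 1(i) applies. So let $S$ be repelling, and put $\kappa=1/(2C_*)$. By (P) and (R2), no plausible path can leave $0$ and later return to it.

*Bounded regions are visited few times.* Consider the sets of paths on $[0,9]$
$$F_\eta=\{y:\ |y(0)|\le\eta,\ |y(1)|\ge\kappa,\ |y(u)|\le\kappa u\text{ for some }u\in[3,9]\}.$$
A plausible path with $y(0)=0$ and $y(1)\ne0$ has its last zero before time 1. By (R2), it satisfies $|y(u)|\ge(u-1)/C_*>\kappa u$ for $u\ge3$. So some $F_\eta$ is negligible, by Lemma 1(ii). Applying this successively at scales $h,3h,9h,\dots$ gives, for $|z|\le\eta h$,
$$\mathbb P_z^S\big(|Y_h|\ge\kappa h,\ |Y_t|\le\kappa t\text{ for some }t\ge3h\big)\le\sum_{i\ge0}Ce^{-b3^ih}.\tag{13}$$

By (R1) and scaling, there is a free path on $[0,1]$ starting at $0$. By (R2), it has $|y(1)|\ge2\kappa$. For fixed $M$, (12) therefore gives $\mathbb P_z^S(|Y_h|\ge\kappa h)\ge e^{-o(h)}$, uniformly in $|z|\le M$. For large $h$ this exceeds the bound in (13).

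Hence there are $h$ and $q>0$ such that, from any $|z|\le M$, the chain has $|Y_t|>M$ for all $t\ge3h$ with probability at least $q$. Let $U_M$ be the total number of times $t$ with $|Y_t|\le M$. The strong Markov property gives
$$\sup_z\mathbb P_z^S(U_M>3hi)\le(1-q)^i\qquad(i=1,2,\dots).\tag{14}$$

*Lingering elsewhere is exponentially unlikely.* Fix an integer $\Lambda>4C_*$, and put $r_s=\lceil|Y_s|\rceil$. The *window* of an integer time $s$ is $[s-\Lambda r_s,\,s+\Lambda r_s]$. Call it a *peak* if it lies in $[0,\infty)$ and $r_{s'}\le2r_s$ at every integer $s'$ in it.

If $r_s\ge2$, rescaling a peak by $r_s$ gives a path on $[0,2\Lambda]$ with
$$|y(\Lambda)|\ge\tfrac12,\qquad\sup|y|\le2.$$
No such path is plausible. Indeed, (P), (R2) and $\Lambda>4C_*$ would force a zero on each side of $\Lambda$, so the path would leave $0$ and return.

By Lemma 1(ii), there are therefore $b'>0$ and $M_0\ge2$ with the following property. A given interval $I$ of length $|I|=2\Lambda r$, with $r\ge M_0$, is a peak with probability at most $e^{-b'|I|}$, conditionally on the past at its left endpoint. Fix $M\ge M_0$ with $\log(2eM)/M<b'/40$, and put $\epsilon=1/(12\Lambda)$.

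Let $t$ be large, and suppose that
$$\max_{s\le t}|Y_s|\le\epsilon t\qquad\text{and}\qquad U_M\le t/12.\tag{15}$$
Then at least $t/5$ integers $s\in[t/3,2t/3]$ have $|Y_s|>M$. We claim that each lies in a peak contained in $[0,t]$ whose center $s'$ has $r_{s'}>M$.

Start from $s_0=s$. If the window of $s_i$ is not a peak, choose $s_{i+1}$ in it with $r_{s_{i+1}}>2r_{s_i}$. Then
$$|s_i-s|\le\Lambda\sum_{l<i}r_{s_l}\le\Lambda r_{s_i}.$$
So the window of $s_i$ contains $s$ and lies within distance $2\Lambda r_{s_i}$ of it. Inductively $s_i\in[0,t]$, so $r_{s_i}\le2\epsilon t$. This distance is then at most $t/3$, and the window lies in $[0,t]$. The values $r_{s_i}$ more than double at each step and are bounded, so the procedure stops at a peak. This proves the claim.

Take a minimal subfamily of these peaks with the same union, ordered by left endpoint. It covers at least $t/5$ integers, so its total length is at least $t/10$. By minimality, the odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. Thus (15) implies that $[0,t]$ contains disjoint peaks, each with $r>M$, of total length at least $t/20$.

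By the Markov property, any given family of this kind consists of peaks with probability at most $e^{-b't/20}$. A family is determined by its endpoints, which number at most $t/M$. The number of families is therefore at most
$$\sum_{i\le t/M}\binom{t+1}{i}\le(2eM)^{t/M}\le e^{b't/40}.$$
So (15) has probability at most $e^{-b't/40}$, uniformly in the starting point. Together with (14), this shows that $\{\sup_{[0,1]}|y|\le\epsilon\}$ is negligible. This proves Escape and completes the induction. ∎

### A.5 Completion of the Proof

(a) By Lemma 3 and Lemma 1(i) and (iii), every plausible path of the $\Theta$-chain is admissible. Fix $\gamma\notin\Theta^\star$, and consider the sets of paths on $[0,1]$
$$F_\eta=\{y:\ |y(0)|\le\eta,\ \operatorname{gap}_\gamma(y(1))\le\eta\}.$$
By Definition 2, their intersection contains no admissible path. So some $F_\eta$ is negligible, by Lemma 1(ii). For $t\ge|Y_0|/\eta$, (2) gives
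$$\mathbb E\,\pi_t(\gamma)\le\mathbb P(Y^t\in F_\eta)+e^{-\eta t}\le Ce^{-bt}+e^{-\eta t}.$$
Neither $b$ nor $\eta$ depends on the prior. Sum over $\gamma\notin\Theta^\star$, and enlarge $C$ to cover small $t$.

(b) Let $\gamma\in B(y(1))$ for an admissible path $y$ from $0$. Apply (12) with $S=\Theta$, $h=t$ and $M=|Y_0|+1$. With probability at least $e^{-o(t)}$,
$$\operatorname{gap}_\gamma(Y_t)\le|Y_t-ty(1)|\le M+D_0+2mW.$$
On this event, (2) gives $\pi_t(\gamma)\ge m^{-1}e^{-(M+D_0+2mW)}$.

(c) Repeat the proof of (a) for $\gamma\notin\overline\Theta$. It now requires only that plausible paths are $\Theta$-paths. This is Lemma 1(i), and Lemma 1 does not use Assumption 2. ∎
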